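# A short proof of a corrected error expansion for two-stage kernel regression with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Summary**

Ferreira, Núñez-Antón and Rodríguez-Póo (1999) state an expansion for the pointwise mean squared error of a pooled kernel estimator under nonstationary within-subject correlation. We show that it is false as stated. We then give a short, self-contained proof of a corrected expansion at interior points, with the same rate and remainder but different constants. We assume fixed group labels, independent observation times with a smooth positive pooled density, smooth effects, and errors with bounded variances and short-range covariances. For nonnegative kernels the estimator is the original one. For signed kernels we bound its denominator from below, since the mean squared error can otherwise be infinite. The same argument gives a corrected result for the second stage.

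*Keywords:* Kernel estimation; Mean squared error; Nonstationary errors; Group effects; Random denominator.

## 1 INTRODUCTION

When subjects in several treatment groups are followed over time, their mean response can be split into a common curve and a group curve. Ferreira, Núñez-Antón and Rodríguez-Póo (1999), henceforth FNR, estimate the first by smoothing the pooled data and the second by smoothing the residuals. Their main result, Theorem 1, expands the mean squared error (MSE) of the first stage, and their later theorems build on it. Their argument uses a uniform strong law from Györfi et al. (1989), a Taylor expansion of the kernel, and a bias lemma from Núñez-Antón et al. (1999). It does not bound the mean square of the error made by replacing the random denominator with its limit.

That theorem cannot be proved as printed. Both of its constants are wrong in general, and under its hypotheses even the rate can fail. We prove a corrected version, keeping the unconditional MSE, bounded kernels of any order, and the freedom to let either the number of subjects or the number of visits stay fixed. We make no claim about the bandwidth selection theorems of FNR.

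Most of the ingredients are known. The linearization of the ratio is used by Härdle and Marron (1985) and by FNR. Collomb (1977) and Bosq (1998) study the unconditional quadratic error of kernel regression. Doukhan and Lang (2009), whose method is the closest to ours, bound the moments of a ratio by viewing it as a weighted average. Fan (1993) modifies a denominator to obtain an unconditional MSE, and Seifert and Gasser (1996) discuss the infinite variance that can arise without such a change. Altman (1990) and Hart (1991) find the variance for fixed designs with stationary errors. Shimizu (2024) gives conditional expansions for clustered data with identically distributed regressors.

Our simplification is in the treatment of the denominator. One application of the Cauchy–Schwarz inequality bounds the linearization error in terms of the unknown MSE itself. Used once, this bound gives the rate, and used again, it gives the constants. The proof needs no uniform convergence, exponential inequality, truncation of the responses or derivative of the kernel, and it relies on none of the results cited above.

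Section 2 gives the model and Section 3 the results. Section 4 contains counterexamples to the original statement. The proofs are in the Appendix.

## 2 MODEL AND HYPOTHESES

Subject $i=1,\dots,m$ belongs to one of finitely many groups, $G_i$, and the labels are nonrandom. At visit $j=1,\dots,n$ we observe

$$Y_{ij}=r(t_{ij})+r_{G_i}(t_{ij})+\epsilon_{ij}. \tag{1}$$

The interval $[0,b]$ is divided into consecutive cells $I_1,\dots,I_n$. A missed visit is coded by $t_{ij}=\infty$ and receives weight zero.

- **(T.1)** The $t_{ij}$ are independent. The finite part of the law of $t_{ij}$ has a density $f_{ij}$ supported on $I_j$.

Let $N=\sum_{i,j}\int f_{ij}$. This is the number of observations, or its expectation if visits are missed at random. Let $f=N^{-1}\sum_{i,j}f_{ij}$ be the pooled density. Define $N_G$ and $f_G$ in the same way within group $G$, and put $P(G)=N_G/N$. Write $\mathcal T$ for the collection of all the times. Throughout, $C$ denotes constants that do not depend on $m$, $n$ or the bandwidths.

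- **(M.1)** $\sum_G P(G)f_G\,r_G=0$.
- **(R.1)** The functions $r$, $r_G$ and $f$ do not change with the sample size. They are $p\ge1$ times continuously differentiable on $[0,b]$, and $\inf f>0$.
- **(E.1)** Given $\mathcal T$, the errors are centred and uncorrelated across subjects, and $\operatorname{cov}(\epsilon_{ij},\epsilon_{il}\mid\mathcal T)=\gamma(j,l)$.
- **(E.2)** $\gamma(j,j)+\sum_l|j-l|\,|\gamma(j,l)|\le C$ for every $j$.

**Remark 1.** Condition (M.1) is the requirement of FNR that the pooled regression function be $r$. Condition (E.2) combines their (E.4) with bounded variances. The latter follow from their moment condition (R.2), which they do not list for Theorem 1; Example 3 shows that such a bound cannot simply be dropped. We do not need their (E.3), (I.1) or (M.2).

**Remark 2.** We have made three points of their model explicit. The labels are fixed, for the reason given in Example 4. The density $f$ is that of the times actually observed, as their Lemma 1 requires. The error moments are conditional on all the times, which follows from their conditions when the error processes are independent of the times.

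## 3 KERNEL ESTIMATORS AND THEIR MEAN SQUARED ERROR

The kernel and the bandwidth satisfy:

- **(K.1)** $K$ is bounded, measurable and zero outside $[-c,c]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k<p$.
- **(H.1)** $h\to0$ and $Nh\to\infty$.

Put $K_{ij}=K\{(t_{ij}-t)/h\}$, $d_K=\int K^2$, $\mu_p=\int u^pK(u)\,du$ and $\theta=(2\int|K|)^{-1}$. With the convention $0/0=0$, define

$$\hat r(t)=\sum_{i,j}w_{ij}Y_{ij},\qquad w_{ij}=\frac{K_{ij}}{\max\big\{\sum_{k,l}K_{kl},\ \theta\sum_{k,l}|K_{kl}|\big\}}. \tag{2}$$

If $K\ge0$, this is exactly the Nadaraya–Watson estimator used by FNR. For any $K$ it differs from that estimator with probability $O\{(Nh)^{-2}\}$, as we show in the Appendix.

Theorem 1 of FNR asserts that

$$\operatorname{MSE}\{\hat r(t)\}=c_K(t)^2h^{2p}+\frac{S_\gamma d_K}{Nhf(t)}+o(h^{2p})+o\{(Nh)^{-1}\}, \tag{3}$$

where $c_K=\mu_p(rf)^{(p)}/(p!f)$ and $S_\gamma=\lim n^{-1}\sum_{j,l}|\gamma(j,l)|$. The corrected statement is the following.

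**Theorem 1.** *Assume (T.1), (M.1), (R.1), (E.1), (E.2), (K.1) and (H.1). For every $t\in(0,b)$, the estimator (2) satisfies*

$$\operatorname{MSE}\{\hat r(t)\}=\beta(t)^2h^{2p}+\frac{S_N(t)\,d_K}{Nhf(t)}+o(h^{2p})+o\{(Nh)^{-1}\}, \tag{4}$$

*where $\beta=\mu_p\{(rf)^{(p)}-rf^{(p)}\}/(p!f)$ and*

$$S_N(t)=\frac1{Nhf(t)d_K}\sum_i\Big\{\sum_{j,l}\gamma(j,l)\,E(K_{ij}K_{il})+r_{G_i}(t)^2\sum_j\operatorname{var}K_{ij}\Big\}. \tag{5}$$

*Moreover, $0\le S_N(t)\le C$.*

**Remark 3.** The rate $h^{2p}+(Nh)^{-1}$ is the one announced by FNR, and no relation between $m$ and $n$ is required. The constant $\beta$ is the classical Nadaraya–Watson bias.

The variance constant depends on how many visits of one subject fall in the smoothing window. To evaluate it, let $\langle\psi\rangle=d_K^{-1}\int K^2(u)\psi(t+hu)\,du$, and for $x\in I_j$ put

$$v(x)=\gamma(j,j)+\sum_G\frac{P(G)f_G(x)}{f(x)}\,r_G(x)^2,\qquad \Gamma(x)=\sum_l\gamma(j,l).$$

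**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) If $nh\to0$ and $f_{ij}\le Cn$ for all $i,j$, then $S_N(t)=\langle v\rangle+o(1)$.*

*(b) If $nh\to\infty$ and no visit is missed, then $S_N(t)=\langle\Gamma\rangle+o(1)$.*

**Remark 4.** Formula (3) follows from (4) whenever $r(t)f^{(p)}(t)=0$ and $S_N(t)\to S_\gamma$. In case (b), a fixed stationary covariance $\gamma(j,l)=\gamma_0(|j-l|)$ gives $S_N(t)\to\sum_{k\in\mathbb Z}\gamma_0(|k|)$. This limit equals $S_\gamma$ exactly when no autocovariance is negative.

For the second stage, let $w^G_{ij}$ be the weights (2) computed from group $G$ alone with bandwidth $h_G$. Define

$$\hat r_G(t)=\sum_{i\in G,\,j}w^G_{ij}\{Y_{ij}-\hat r(t_{ij})\},\qquad \tilde r_G(t)=\sum_{i\in G,\,j}w^G_{ij}\{Y_{ij}-r(t_{ij})\}.$$

The infeasible estimator $\tilde r_G$ is an instance of (2), with a single group, regression function $r_G$ and density $f_G$. Under the conditions below, Theorem 1 therefore gives its MSE. Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and set

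$$\rho=h^p+(Nh)^{-1/2},\qquad \rho_G=h_G^p+(N_Gh_G)^{-1/2}.$$

**Theorem 2.** *Assume the conditions of Theorem 1. Suppose also that $f_G$ satisfies the conditions on $f$ in (R.1), that $h_G\to0$ and that $N_Gh_G\to\infty$. Then, for $t\in(0,b)$,*

$$\|\hat r_G(t)-\tilde r_G(t)+\beta(t)h^p\|_2=o(h^p)+O\{(Nh)^{-1/2}+(N_Gh_G)^{-1}\}.$$

*Hence $\operatorname{MSE}\{\hat r_G(t)\}=O(\rho^2+\rho_G^2)$. If $\rho=o(\rho_G)$, then $\operatorname{MSE}\{\hat r_G(t)\}=\operatorname{MSE}\{\tilde r_G(t)\}+o(\rho_G^2)$.*

**Remark 5.** Theorem 2 of FNR ignores the first-stage error without linking the two bandwidths. Some link is necessary. If $\beta(t)\ne0$ and $\rho_G+(Nh)^{-1/2}=o(h^p)$, the result above gives $\operatorname{MSE}\{\hat r_G(t)\}\sim\beta(t)^2h^{2p}$.

## 4 COUNTEREXAMPLES TO THE ORIGINAL STATEMENT

In all the examples $b=1$, $t=1/2$, no visit is missed, and the errors are independent of the times. Unless we say otherwise, there is one group and the errors are independent standard normal variables. In Examples 1 to 4, $K=\frac12\mathbf 1_{[-1,1]}$ and $p=2$.

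**Example 1 (the bias constant).** Take $r\equiv1$, a smooth positive $f$ with $f''(t)\ne0$, cells of $f$-mass $1/n$, and $h=N^{-1/10}$. Then $\beta=0$, so the MSE is $o(h^4)$ by Theorem 1. Formula (3) gives $c_K(t)^2h^4\{1+o(1)\}$ with $c_K(t)\ne0$.

The next three examples use $r\equiv0$, $f\equiv1$, equal cells, $m=k$, $n=k^2$ and $h=1/k$, where $k\to\infty$ through powers of two. The window consists of $2k$ cells, so $\hat r(t)$ is the average of $2k^2$ responses. Formula (3) predicts an MSE of $S_\gamma/(2k^2)+o(k^{-2})$.

**Example 2 (the variance constant).** Let $\epsilon_{ij}=\eta_{ij}-\eta_{i,j-1}$, with independent standard normal $\eta_{ij}$. Then $S_\gamma=4$. The errors of each subject telescope, so the MSE is exactly $1/(2k^3)$.

**Example 3 (unbounded variances).** Let the errors be independent, with variance $1+j^{3/4}$ when $j$ is a power of two and variance $1$ otherwise. Conditions (E.3) and (E.4) of FNR hold, with $S_\gamma=1$. The cell $j=k^2/2$ lies in the window, so the MSE is at least $j^{3/4}/(4k^3)$, which is of order $k^{-3/2}$.

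**Example 4 (random labels).** Assign the subjects by independent fair coins to two groups with effects $+1$ and $-1$. Then $\hat r(t)$ is an average of $k$ independent signs plus independent noise. Its MSE is at least $1/k$.

**Example 5 (signed kernels).** Use the unmodified ratio with the fourth-order kernel $K(u)=\frac{15}{32}(1-u^2)(3-7u^2)$ on $[-1,1]$. Take $f\equiv1$, an odd number $n$ of equal cells, $2h<1/n$ and $m\ge2$. With positive probability, exactly two observations fall in the window. Their rescaled times $u_1,u_2$ are then independent and uniform on $[-1,1]$, and the conditional variance of the estimator is

$$\frac{K(u_1)^2+K(u_2)^2}{\{K(u_1)+K(u_2)\}^2}.$$

For $u_1$ in an interval on which $0<K(u_1)<|\min K|$, choose $u_0\in(-1,1)$ with $K(u_0)=-K(u_1)$. The denominator is at most $C(u_2-u_0)^2$, so the integral over $u_2$ diverges. The MSE is infinite.

## APPENDIX

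We write $a$ for a pair $(i,j)$, and take $h$ small enough that $[t-ch,t+ch]\subset[0,b]$. For bounded $\phi$ vanishing outside $[-c,c]$, the definition of $f$ gives

$$\sum_aE\,\phi\Big(\frac{t_a-t}h\Big)=Nh\int\phi(u)f(t+hu)\,du. \tag{6}$$

In particular, $\sum_aE|K_a|$ and $\sum_aEK_a^2$ are at most $CNh$. Put $\lambda=Nhf(t)$, $e=\hat r(t)-r(t)$ and

$$L=\frac1\lambda\sum_aK_a\{Y_a-r(t)\},\qquad D=\frac1\lambda\sum_aK_a,\qquad A=\frac1\lambda\sum_a(K_a-\theta|K_a|).$$

**Proof of Theorem 1:** The first two lemmas compute moments of these sums. The third compares $e$ with $L$. All three hold under the assumptions of the theorem.

**Lemma 1.** *We have $\|D-1\|_4\le C\rho$, $EA\to1/2$ and $\|A-EA\|_4\le C(Nh)^{-1/2}$.*

**Proof of Lemma 1:** By (6) and Taylor's formula, $ED=1+O(h^p)$ and $EA\to1-\theta\int|K|=1/2$. Independent centred variables satisfy

$$E\Big(\sum_aX_a\Big)^4\le\sum_aEX_a^4+3\Big(\sum_aEX_a^2\Big)^2.$$

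The centred summands of $\lambda D$ and of $\lambda A$ are bounded, and their variances add up to at most $CNh$. In both cases the right side is at most $C(Nh)^2$. Divide by $\lambda^4$. ∎

**Lemma 2.** *We have $EL=\beta(t)h^p+o(h^p)$, $\operatorname{var}L=\{S_N(t)d_K+O(h)\}/\lambda$ and $0\le S_N(t)\le C$. In particular, $\|L\|_2\le C\rho$.*

**Proof of Lemma 2:** The group effects cancel in the mean by (M.1), so

$$EL=\frac1{f(t)}\int K(u)\{r(t+hu)-r(t)\}f(t+hu)\,du.$$

Taylor's formula for the function $\{r(\cdot)-r(t)\}f(\cdot)$, which vanishes at $t$, gives the first claim.

Let $d_a=r(t_a)+r_{G_i}(t_a)-r(t)$. Conditioning on $\mathcal T$, and using (E.1) and (T.1),

$$\lambda^2\operatorname{var}L=\sum_i\sum_{j,l}\gamma(j,l)E(K_{ij}K_{il})+\sum_a\operatorname{var}(K_ad_a).$$

When $K_a\ne0$ we have $d_a=r_{G_i}(t)+O(h)$. Thus $\operatorname{var}(K_ad_a)=r_{G_i}(t)^2\operatorname{var}K_a+O(h)EK_a^2$, and summing gives the second claim.

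Finally, $\gamma$ is a covariance, and $\sum_l|\gamma(j,l)|\le C$ by (E.2). The inequality $2|xy|\le x^2+y^2$ therefore gives

$$0\le\sum_{j,l}\gamma(j,l)K_{ij}K_{il}\le C\sum_jK_{ij}^2. \tag{7}$$

Together with (6), this shows that $0\le d_KS_N(t)\le C\int K^2$. ∎

**Lemma 3.** *We have $\|e-L\|_2\le C\rho^{3/2}$.*

**Proof of Lemma 3:** The weights are functions of $\mathcal T$ and satisfy $\sum_a|w_a|\le1/\theta$. Each observed response has $E(Y_a^2\mid\mathcal T)\le C$. Minkowski's inequality gives

$$E\{\hat r(t)^2\mid\mathcal T\}\le C,\qquad q:=E(e^2\mid\mathcal T)\le C. \tag{8}$$

The denominator in (2) is $\lambda(D+A^-)$, where $A^-=\max(-A,0)$. Hence $(D+A^-)\hat r(t)=L+D\,r(t)$, even when every $K_a$ vanishes. Equivalently,

$$e-L=(1-D)\,e-A^-\hat r(t).$$

The last term is zero if $K\ge0$. In general, once $EA\ge1/4$, the inequality $y\le(y+\frac14)^2$ gives $A^-\le(A-EA)^2$. By (8) and Lemma 1,

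$$\|A^-\hat r(t)\|_2\le C\|A-EA\|_4^2\le C\rho^2.$$

For the other term, note that $Eq^2\le C\,Eq=C\|e\|_2^2$ by (8). The Cauchy–Schwarz inequality gives

$$E\{(1-D)^2e^2\}=E\{(1-D)^2q\}\le\|1-D\|_4^2\,(Eq^2)^{1/2}\le C\rho^2\|e\|_2.$$

Therefore

$$\|e-L\|_2\le C\rho\,\|e\|_2^{1/2}+C\rho^2. \tag{9}$$

Insert the bound $\|e\|_2\le C$ from (8) into (9). This gives $\|e-L\|_2\le C\rho$, and hence $\|e\|_2\le C\rho$ by Lemma 2. Inserting this improved bound into (9) proves the lemma. ∎

By Lemmas 2 and 3,

$$|Ee^2-EL^2|\le\|e-L\|_2\,(\|e\|_2+\|L\|_2)\le C\rho^{5/2}=o\{h^{2p}+(Nh)^{-1}\}.$$

Since $EL^2=(EL)^2+\operatorname{var}L$, Lemma 2 now gives (4). ∎

When $A>0$, the estimator (2) equals the unmodified ratio. Lemma 1 and Markov's inequality give $P(A\le0)\le C(Nh)^{-2}$, as claimed after (2).

**Proof of Corollary 1:** (a) Here $E|K_a|\le Cnh$. For $j\ne l$, independence gives $E(K_{ij}K_{il})=EK_{ij}\,EK_{il}$. Thus the terms with $j\ne l$, and the terms $(EK_a)^2$ in the variances, contribute at most $Cnh\sum_aE|K_a|=o(Nh)$ to the sum in (5). What remains is

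$$\sum_a\{\gamma(j,j)+r_{G_i}(t)^2\}EK_a^2=Nh\int K^2(u)\{v(t+hu)+O(h)\}f(t+hu)\,du.$$

Since $v$ is bounded and $f$ is continuous, (a) follows.

(b) Both $d_KS_N(t)$ and $d_K\langle\Gamma\rangle$ are quadratic forms in $K$. By (6), (7) and (E.2), they are bounded in absolute value by $C\int K^2$, with $C$ independent of $K$. By approximation in $L^2[-c,c]$, it suffices to show that their difference tends to zero for every Lipschitz $K$ supported in $[-c,c]$.

Each cell has $f$-mass $1/n$, and hence length at most $C/n$. It follows that

$$|K_{il}-K_{ij}|\le\frac{C|j-l|}{nh},\qquad |K_a-EK_a|\le\frac C{nh}.$$

As in Lemma 2 of FNR, replace $K_{il}$ by $K_{ij}$ in (5). Also discard the terms $\operatorname{var}K_a=E\{K_a(K_a-EK_a)\}$. By (E.2), these changes alter the sum by at most $C(nh)^{-1}\sum_aE|K_a|=o(Nh)$. What remains is

$$\sum_{i,j}EK_{ij}^2\sum_l\gamma(j,l)=Nh\int K^2(u)\Gamma(t+hu)f(t+hu)\,du,$$

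and (b) follows. ∎

**Proof of Theorem 2:** The estimates in Lemmas 1 to 3 are uniform over estimation points $x$ in a compact neighbourhood of $t$ inside $(0,b)$. Conditioning on $t_a=x$ replaces one of the independent times by a constant. This changes $ED$, $EA$ and $EL$ by $O\{(Nh)^{-1}\}$, and changes the sum of the expected squared kernel values by $O(1)$. So Lemma 1, the bound $\operatorname{var}L\le C/(Nh)$ and Lemma 3 remain valid at $x$ under this conditioning.

Put $\Delta_a=\hat r(t_a)-r(t_a)-\beta(t)h^p$. Since $\beta$ is continuous, we obtain, uniformly in $a$,

$$E(\Delta_a^2\mid t_a)\le\delta^2\quad\text{when }|t_a-t|\le ch_G,\qquad\text{where }\delta=o(h^p)+C(Nh)^{-1/2}.$$

Let $Z=\hat r_G(t)-\tilde r_G(t)+\beta(t)h^p$. Let $K_a^G$ and $A_G$ be the analogues of $K_a$ and $A$ for group $G$, and put $\Omega=\{A_G\ge1/4\}$. Lemma 1 and Markov's inequality give $P(\Omega^c)\le C(N_Gh_G)^{-2}$. Also $E(Z^2\mid\mathcal T)\le C$, by (8) and $\sum_a|w_a^G|\le1/\theta$. Hence $E(Z^2\mathbf 1_{\Omega^c})\le C(N_Gh_G)^{-2}$.

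On $\Omega$ the weights $w_a^G$ add up to one, and $|w_a^G|\le C|K_a^G|/(N_Gh_G)$. There $Z=-\sum_aw_a^G\Delta_a$, so the Cauchy–Schwarz inequality gives

$$E(Z^2\mathbf 1_\Omega)\le\frac C{N_Gh_G}\sum_{i\in G,\,j}E\big(|K_{ij}^G|\Delta_{ij}^2\big)\le C\delta^2.$$

This proves the displayed bound of the theorem. The other two claims follow from the triangle inequality, because $\|\tilde r_G(t)-r_G(t)\|_2\le C\rho_G$ by Theorem 1. ∎
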